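\documentclass{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newcommand{\EE}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\I}{\mathbf 1}

\title{\Large\bf SHORT PROOFS FOR ENTROPY REGULARISED\\ BERMUDAN OPTIONS AND GAMES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For finitely many exercise dates and non-negative integrable rewards, Chee, Frikha and Li showed that entropy regularisation at temperature $\lambda<1$ changes the value of a Bermudan option or game by $O(\lambda-\lambda\ln\lambda)$. We give an elementary proof with smaller constants. For the game, the error at each date is bounded in terms of the gap between the two rewards alone, so no auxiliary equation and no bound on the value process is needed. Convergence of the randomised stopping rules follows when there are no ties. We also give a short proof that their policy iteration for games, started from a policy of integrable entropy, terminates. The same argument applies to options, where we show that the stated iteration count must be raised by one at exercise dates.
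\end{abstract}

\section{Introduction}

In an optimal stopping problem, an agent chooses when to collect a random reward $P$. In a stopping game, an opponent may end the contract first by paying a larger amount $R$. When stopping is restricted to a finite set $S$ of dates and the maturity $T$, the two values are
\begin{equation}\label{values}
V_t=\operatorname*{ess\,sup}_{\tau}\EE[P_\tau\,|\,\cF_t]
\quad\text{and}\quad
V_t=\operatorname*{ess\,sup}_{\tau}\operatorname*{ess\,inf}_{\sigma}
\EE[P_\tau\I_{\{\tau\le\sigma\}}+R_\sigma\I_{\{\sigma<\tau\}}\,|\,\cF_t],
\end{equation}
where $\tau,\sigma$ are stopping times with values in $(S\cup\{T\})\cap[t,T]$. These are the \emph{Bermudan option} and the \emph{Bermudan game option}.

Optimal exercise decisions are discontinuous in the data, and an entropy term is a common way to smooth them; see Wang \emph{et al.}\ \cite{WZZ} and Dong \cite{Dong}. Chee, Frikha and Li \cite{CFL} insert such a term in the backward stochastic differential equation (BSDE) satisfied by $V$ and obtain a regularised value $V^\lambda$. For non-negative integrable rewards and $0<\lambda<1$, their main estimates \cite[Theorems 3.1 and 4.1]{CFL} read
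\begin{equation}\label{source}
|V_t-V^\lambda_t|\le N(t)\Big(1-\ln(1-e^{-1})+\EE[\ln(K_t\vee1)\,|\,\cF_t]\Big)(\lambda-\lambda\ln\lambda),
\end{equation}
with $V^\lambda\le V$ for the option. Here $N(t)$ counts the remaining dates. The variable $K_t$ is the maximum over $S\cap[t,T)$ of $V$ for the option. For the game it is the maximum of the price $V^{2R}$ of the Bermudan option with reward $2R$. They also prove convergence of randomised stopping rules and of policy iteration. Their later papers \cite{CFL2,CFL3} treat American options by other schemes, and we know of no other proof of the Bermudan results.

For the game, the proof of \eqref{source} in \cite{CFL} places $V$ and $V^\lambda$ between the solutions of two auxiliary BSDEs. Each of these is then bounded by a defaultable Bermudan option, using the It\^o formula for non-c\`adl\`ag semimartingales. Our proof rests on one observation. The error made in smoothing $x^+$ is $h(|x|)$, where $h$ is increasing and concave with $h(0)=0$. The two players' errors have opposite signs, so at any continuation value $x$ their total satisfies
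\[
\big|h(|P-x|)-h(|R-x|)\big|\le h(R-P)\le\lambda\ln\Big(1+\frac{R-P}{\lambda}\Big).
\]
The right-hand side does not involve $x$, and summing it over the exercise dates proves the theorem. For the option, the proof in \cite{CFL} is already short once its three lemmas on the smoothing function are granted. We replace those by Lemma \ref{scalar}.

For policy iteration, \cite{CFL} estimates differences of consecutive iterates by nested sums, which for games takes about four pages of binomial identities. We show instead that equality with $V^\lambda$ moves back one date per round. This also reveals that \cite[Theorem 3.3]{CFL} is false as stated at exercise dates, by one iteration. We prove the corrected statement and show that it is sharp.

Several ingredients are known. The backward construction of $V^\lambda$ and formula \eqref{tangent} appear in \cite{CFL}. The latter expresses the view of policy iteration as Newton's method, due to Puterman and Brumelle \cite{PB} among others. Propagating a one-step error through a non-expansive Bellman operator is standard for regularised decision processes; see Geist \emph{et al.}\ \cite{GSP}, and \cite{SATT,ZDR} for regularised games. Those papers use finite action sets, on which the entropy is bounded. Here it is unbounded, and the inequality for $h$ takes the place of that bound. Termination of unregularised policy iteration within the number of dates is proved by Kolodko and Schoenmakers \cite{KS} for Bermudan options and by Hu \emph{et al.}\ \cite{HYX} for finite-horizon decision processes. Lemma \ref{finite} adapts the backward induction behind such results to the alternating scheme.

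\medskip
\noindent\textbf{Organization of the paper.}
Section 2 contains three short lemmas. Section 3 treats the option and Section 4 the game; each of our six theorems has the same number as its counterpart in \cite{CFL}. The Appendix proves Lemma \ref{scalar}. We use no result proved in \cite{CFL}, and we do not revisit its dual upper bound or its numerical experiments.

\section{Tools and Notations}

The filtration $(\cF_t)$ satisfies the usual conditions, and relations between random variables hold almost surely. Let $0=t_0<\dots<t_N<t_{N+1}=T$ and $S=\{t_0,\dots,t_N\}$. The rewards are adapted, non-negative and integrable on $S\cup\{T\}$, with $P<R$ on $S$ and $P_T=R_T$. We set
\[
\nu(t):=\#\big(S\cap[t,T)\big).
\]
The count used in \cite{CFL} is $N(t)=N+1-\max\{i:t_i<t\}$, which we read as $N+1$ at $t=0$. Thus $\nu(t)\le N(t)$. For $t<T$, we have $\nu(t)=N(t+)$ if $t\in S$ and $\nu(t)=N(t+)-1$ otherwise. A maximum over no dates is $0$.

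\medskip
\noindent\emph{The smoothing function.} For $\lambda>0$, put
\[
\phi(x):=\lambda\ln\int_0^1e^{xu/\lambda}\,du,\qquad h(r):=-\phi(-r),\qquad g_x(u):=e^{(xu-\phi(x))/\lambda},\quad u\in[0,1].
\]
In the notation of \cite{CFL}, $\phi(x)=\lambda\Phi(x/\lambda)=x\Psi(x/\lambda)$, and $g_x$ is the Gibbs density.

\begin{lem}\label{scalar}
Let $\lambda>0$, $x\in\mathbb R$ and $r,s\ge0$.
\begin{enumerate}
\item[(i)] The function $\phi$ is strictly convex, and $\phi'(x)=\int_0^1u\,g_x(u)\,du\in(0,1)$.
\item[(ii)] We have $x^+-\phi(x)=h(|x|)\ge0$ and $|h(r)-h(s)|\le h(|r-s|)$.
\item[(iii)] We have $h(r)\le\lambda\ln(1+r/\lambda)$. If $\lambda\le1$, this is at most $(1+\ln(r\vee1))(\lambda-\lambda\ln\lambda)$.
\end{enumerate}
\end{lem}

For a probability density $\pi$ on $[0,1]$, let $J(b,\pi):=\int_0^1(bu-\lambda\ln\pi(u))\,\pi(u)\,du$. This equals $\phi(b)$ minus $\lambda$ times the relative entropy of $\pi$ with respect to $g_b$, so it is maximal at $\pi=g_b$. Since $\lambda\ln g_a(u)=au-\phi(a)$,
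\begin{equation}\label{tangent}
J(b,g_a)=\phi(a)+(b-a)\phi'(a),\qquad\text{and in particular}\qquad J(a,g_a)=\phi(a).
\end{equation}
For $\lambda=0$, we take $\phi(a)=a^+$, $\phi'(a)=\I_{\{a>0\}}$, $g_a$ the Dirac mass at $\phi'(a)$, and $J(b,\pi)=b\int u\,\pi(du)$. Then \eqref{tangent} still holds.

\medskip
\noindent\emph{The equations.} Every BSDE below has the form
\begin{equation}\label{bsde}
Y_t=P_T-(M_T-M_t)+\sum_{t\le t_i<T}f_i(Y_{t_i+}),
\end{equation}
where $Y$ is adapted and $M$ is a c\`adl\`ag martingale on $[0,T]$. The driver $f_i(x)$ is $\cF_{t_i}$-measurable, Lipschitz in $x$ with a deterministic constant, and integrable at $x=0$. Equation \eqref{bsde} says that $Y_T=P_T$ and that $Y_t+\sum_{t_i<t}f_i(Y_{t_i+})$ is a c\`adl\`ag martingale. With $A_i(x):=x+f_i(x)$, it is therefore equivalent to
\begin{gather}
Y_T=P_T,\qquad Y_t=\EE[Y_{t_{i+1}}|\cF_t]\ \ \text{for }t_i<t\le t_{i+1},\qquad Y_{t_i+}=\EE[Y_{t_{i+1}}|\cF_{t_i}],\label{between}\\
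Y_{t_i}=A_i(Y_{t_i+}).\label{jump}
\end{gather}
Read backwards from $T$, these relations define a unique integrable solution. We say that the maps $A_i$ \emph{generate} $Y$.

The only outside result we use is classical dynamic programming \cite[Chapter VI]{Neveu}, \cite{Kifer}, which is also the starting point of \cite{CFL}. It states that the two values in \eqref{values} are generated respectively by
\begin{equation}\label{dp}
A_i(x)=x+(P_{t_i}-x)^+\qquad\text{and}\qquad A_i(x)=x+(P_{t_i}-x)^+-(x-R_{t_i})^+,
\end{equation}
that is, by $x\vee P_{t_i}$ and $(x\vee P_{t_i})\wedge R_{t_i}$. The optimal time $\tau_t$ is the first date of $S\cap[t,T)$ at which $V=P$, and $T$ if there is none. The opponent's optimal time $\sigma_t$ is defined likewise with $R$.

\begin{lem}\label{stable}
Let $A_i$ generate $Y$, and let $1$-Lipschitz maps $\widetilde A_i$ generate $\widetilde Y$. Then
\[
|Y_t-\widetilde Y_t|\le\sum_{t\le t_i<T}\EE[\varepsilon_i\,|\,\cF_t],\qquad\text{where }\varepsilon_i:=|A_i(Y_{t_i+})-\widetilde A_i(Y_{t_i+})|.
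\]
\end{lem}

\begin{proof}
Let $D=|Y-\widetilde Y|$. By \eqref{between} and \eqref{jump},
\[
D_{t_i}\le\varepsilon_i+|Y_{t_i+}-\widetilde Y_{t_i+}|\le\varepsilon_i+\EE[D_{t_{i+1}}|\cF_{t_i}],
\]
and $D_t\le\EE[D_{t_{i+1}}|\cF_t]$ for $t_i<t\le t_{i+1}$. Iterate these inequalities and use $D_T=0$.
\end{proof}

\begin{lem}\label{finite}
Let $Y,W^0,W^1,\dots$ satisfy \eqref{between}, and let $d\ge1$ be an integer. Suppose that, for all $i\le N$ and $m\ge d$,
\[
W^m_{t_i+}=W^{m-1}_{t_i+}=\dots=W^{m-d}_{t_i+}=Y_{t_i+}\quad\Longrightarrow\quad W^m_{t_i}=Y_{t_i}.
\]
Then $W^m_t=Y_t$ for $m\ge d\,\nu(t)$, and $W^m_{t_k+}=Y_{t_k+}$ for $m\ge d(N-k)$.
\end{lem}

\begin{proof}
Assume that $W^m_{t_{k+1}}=Y_{t_{k+1}}$ for all $m\ge d(N-k)$, which is true for $k=N$. By \eqref{between}, for these $m$ the two processes also agree on $(t_k,t_{k+1}]$ and at $t_k+$. The hypothesis then gives $W^m_{t_k}=Y_{t_k}$ for all $m\ge d(N-k)+d$. Backward induction on $k$ completes the proof.
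\end{proof}

\section{Bermudan Option}

\subsection{Entropy Regularised Bermudan Option}

In this section $V$ is the first value in \eqref{values}. Following \cite{CFL}, the regularised value $V^\lambda$ solves \eqref{bsde} with driver $\sup_\pi J(P_{t_i}-x,\pi)$. It is thus generated by
\[
A^\lambda_i(x):=x+\phi(P_{t_i}-x).
\]

\begin{theorem}\label{option}
Let $0<\lambda\le1$, $t\in[0,T]$ and $\overline V_{t,T}=\max_{t\le t_i<T}V_{t_i}$. Then
\[
0\le V_t-V^\lambda_t\le\nu(t)\Big(1+\EE[\ln(\overline V_{t,T}\vee1)\,|\,\cF_t]\Big)(\lambda-\lambda\ln\lambda).
\]
\end{theorem}

\begin{proof}
By Lemma \ref{scalar}, $A^\lambda_i$ is increasing and $1$-Lipschitz, and $A_i(x)-A^\lambda_i(x)=h(|P_{t_i}-x|)\ge0$. Backward induction gives $V^\lambda\le V$. Both $P_{t_i}$ and $V_{t_i+}$ lie in $[0,V_{t_i}]$, so $|P_{t_i}-V_{t_i+}|\le\overline V_{t,T}$ for $t\le t_i<T$. Now apply Lemma \ref{stable} and Lemma \ref{scalar}(iii).
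\end{proof}

Since $\nu(t)\le N(t)$ and $-\ln(1-e^{-1})>0$, this implies \eqref{source} for the option.

\subsection{Approximate Stopping Rules}

Let $U$ be uniform on $[0,1]$ and independent of the filtration. Put
\[
x^\lambda_i:=P_{t_i}-V^\lambda_{t_i+},\qquad p^\lambda_i:=\phi(x^\lambda_i)/x^\lambda_i,
\]
with $p_i^\lambda=1/2$ if $x_i^\lambda=0$. The randomised time $\tau^\lambda_t$ of \cite{CFL} is the first $t_j\in S\cap[t,T)$ such that
\begin{equation}\label{cox}
1-\prod_{t\le t_i\le t_j}(1-p^\lambda_i)\ge U,
\end{equation}
and $T$ if there is none.

A statement about uncountably many $\lambda$ requires a choice of versions. By Theorem \ref{option} and \eqref{between}, $|V_{t_i+}-V^\lambda_{t_i+}|\le C_i(\lambda-\lambda\ln\lambda)$ for $\lambda\le1$, where $C_i$ is a finite random variable that does not depend on $\lambda$. We use versions for which this holds everywhere. Along a fixed sequence $\lambda_n\downarrow0$, any versions will do.

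\begin{theorem}\label{rule}
Assume that $V_{t_i+}\ne P_{t_i}$ almost surely for every $i\le N$, and let $t\in[0,T]$. Then, almost surely, $\tau^\lambda_t=\tau_t$ for all sufficiently small $\lambda$.
\end{theorem}

\begin{proof}
As $\lambda\downarrow0$, $x^\lambda_i\to P_{t_i}-V_{t_i+}\ne0$. Lemma \ref{scalar} gives
\[
|p^\lambda_i-\I_{\{x^\lambda_i>0\}}|=h(|x^\lambda_i|)/|x^\lambda_i|\longrightarrow0.
\]
Hence $p^\lambda_i\to\I_{\{V_{t_i+}<P_{t_i}\}}=\I_{\{V_{t_i}=P_{t_i}\}}$, and the left-hand side of \eqref{cox} tends to $\I_{\{\tau_t\le t_j\}}$. There are finitely many $j$, and $0<U<1$ almost surely, so the claim follows.
\end{proof}

\subsection{Policy Improvement Algorithm}

The algorithm starts from $V^{\lambda,0}_t=\EE[P_T|\cF_t]$. Given $V^{\lambda,n}$, it sets $\pi^{n+1}_{t_i}=g_a$ with $a=P_{t_i}-V^{\lambda,n}_{t_i+}$, and lets $V^{\lambda,n+1}$ solve \eqref{bsde} with driver $J(P_{t_i}-x,\pi^{n+1}_{t_i})$. By \eqref{tangent}, this driver is affine in $x$ with bounded slope and integrable intercept, so all iterates are well defined.

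\begin{theorem}\label{pia}
Let $\lambda\ge0$ and $t\in[0,T]$. Then $V^{\lambda,n}_t=V^\lambda_t$ for $n\ge\nu(t)$, and $V^{\lambda,n}_{t_k+}=V^\lambda_{t_k+}$ for $n\ge N-k$.
\end{theorem}

\begin{proof}
If $V^{\lambda,n}_{t_i+}=V^{\lambda,n-1}_{t_i+}=x$, then \eqref{tangent} gives $V^{\lambda,n}_{t_i}=x+\phi(P_{t_i}-x)=A^\lambda_i(x)$. Apply Lemma \ref{finite} with $d=1$.
\end{proof}

\begin{rem}
In \cite[Theorem 3.3]{CFL} the threshold is $N(t+)-1$. It agrees with ours for $t\notin S$ and for right limits. At $t=t_k$ it is $N-k$, which is one too few, as the following example shows.

Take $\lambda>0$, $P=0$ on $S$ and $P_T=1$, so that all values are deterministic. We claim that $V^{\lambda,N-k}_{t_k}\ne V^\lambda_{t_k}$ for every $k\le N$. For $k=N$ this reads $1\ne1+\phi(-1)$. If the claim holds for $k+1$, then $y:=V^{\lambda,N-k-1}_{t_k+}$ differs from $x:=V^\lambda_{t_k+}$, while $V^{\lambda,N-k}_{t_k+}=x$ by Theorem \ref{pia}. By \eqref{tangent} and strict convexity,
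\[
V^{\lambda,N-k}_{t_k}=x+J(-x,g_{-y})<x+\phi(-x)=V^\lambda_{t_k}.
\]
In particular, $N+1$ iterations can be necessary at time $0$.
\end{rem}

\section{Bermudan Game Option}

\subsection{Entropy Regularised Bermudan Game Option and its Stopping Rule}

From now on $V$ is the second value in \eqref{values}. The regularised value $V^\lambda$ of \cite{CFL} is generated by
\[
A^\lambda_i(x):=x+\phi(P_{t_i}-x)-\phi(x-R_{t_i}).
\]

\begin{theorem}\label{game}
For $\lambda>0$ and $t\in[0,T]$,
\begin{equation}\label{gap}
|V_t-V^\lambda_t|\le\sum_{t\le t_i<T}\EE[h(R_{t_i}-P_{t_i})\,|\,\cF_t].
\end{equation}
In particular, for $0<\lambda\le1$ and $\overline V^{2R}_{t,T}=\max_{t\le t_i<T}V^{2R}_{t_i}$,
\begin{equation}\label{gamebound}
|V_t-V^\lambda_t|\le\nu(t)\Big(1+\EE[\ln(\overline V^{2R}_{t,T}\vee1)\,|\,\cF_t]\Big)(\lambda-\lambda\ln\lambda).
\end{equation}
\end{theorem}

\begin{proof}
Since $0<\phi'<1$, the derivative of $A^\lambda_i$ lies in $(-1,1)$. By \eqref{dp} and Lemma \ref{scalar}(ii), and because $h$ is increasing, every $x$ satisfies
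\[
|A_i(x)-A^\lambda_i(x)|=\big|h(|P_{t_i}-x|)-h(|R_{t_i}-x|)\big|\le h(R_{t_i}-P_{t_i}).
\]
Lemma \ref{stable} gives \eqref{gap}. As $R_{t_i}-P_{t_i}\le2R_{t_i}\le V^{2R}_{t_i}$, Lemma \ref{scalar}(iii) gives \eqref{gamebound}.
\end{proof}

\begin{rem}
Inequality \eqref{gamebound} implies \eqref{source} for the game. The stronger bound \eqref{gap} can be an equality: if $N=0$, $P_0=P_T=0$ and $R_0=\delta>0$, then $V_0=0$ and $V^\lambda_0=h(\delta)$.
\end{rem}

Define $\tau^\lambda_t$ by \eqref{cox} with the present $V^\lambda$. Define $\sigma^\lambda_t$ in the same way from $x^\lambda_i=V^\lambda_{t_i+}-R_{t_i}$ and a second independent uniform variable. Versions are chosen as in Section 3.2, using \eqref{gamebound}.

\begin{theorem}
Assume that $V_{t_i+}\notin\{P_{t_i},R_{t_i}\}$ almost surely for every $i\le N$, and let $t\in[0,T]$. Then, almost surely, $(\tau^\lambda_t,\sigma^\lambda_t)=(\tau_t,\sigma_t)$ for all sufficiently small $\lambda$.
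\end{theorem}

\begin{proof}
By \eqref{gamebound}, $V^\lambda_{t_i+}\to V_{t_i+}$. By \eqref{dp} and the assumption, $V_{t_i}=P_{t_i}$ exactly when $V_{t_i+}<P_{t_i}$, and $V_{t_i}=R_{t_i}$ exactly when $V_{t_i+}>R_{t_i}$. The proof of Theorem \ref{rule} therefore applies to each player.
\end{proof}

\subsection{Policy Iteration Algorithm}

The scheme of \cite{CFL} starts from $V^{0,0}_t=\EE[P_T|\cF_t]$ and an adapted policy $\underline\pi^0$. If $\lambda>0$, each $\underline\pi^0_{t_i}$ must have integrable entropy, since otherwise the first evaluation step has no integrable solution. The players update in turn, by
\[
\overline\pi^{\,n+1}_{t_i}=g_{V^{n,n}_{t_i+}-R_{t_i}}\qquad\text{and}\qquad\underline\pi^{n+1}_{t_i}=g_{P_{t_i}-V^{n,n+1}_{t_i+}}.
\]
The processes $V^{n,n+1}$ and $V^{n+1,n+1}$ solve \eqref{bsde} with the respective drivers
\begin{align}
&J(P_{t_i}-V^{n,n}_{t_i+},\underline\pi^{n}_{t_i})-J(x-R_{t_i},\overline\pi^{\,n+1}_{t_i}),\label{minstep}\\
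&J(P_{t_i}-x,\underline\pi^{n+1}_{t_i})-J(V^{n,n+1}_{t_i+}-R_{t_i},\overline\pi^{\,n+1}_{t_i}).\label{maxstep}
\end{align}
As in Section 3.3, these drivers are affine in $x$ and all iterates are well defined.

\begin{theorem}
Let $\lambda\ge0$ and $t\in[0,T)$, with $\underline\pi^0$ as above. Then $V^{n,n}_t=V^\lambda_t$ for all $n\ge\nu(t)$, and in particular for all $n\ge N(t+)$.
\end{theorem}

\begin{proof}
List the iterates in the order in which they are computed: $W^{2n}=V^{n,n}$ and $W^{2n+1}=V^{n,n+1}$. For $m\ge2$, the driver of $W^m$ at $t_i$, including its two policies, involves only the continuation values $W^m_{t_i+}$, $W^{m-1}_{t_i+}$ and $W^{m-2}_{t_i+}$. Suppose that all three equal $x$. Then both \eqref{minstep} and \eqref{maxstep} give
\[
W^m_{t_i}=x+J(P_{t_i}-x,g_{P_{t_i}-x})-J(x-R_{t_i},g_{x-R_{t_i}})=A^\lambda_i(x),
\]
by \eqref{tangent}. Apply Lemma \ref{finite} with $d=2$.
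\end{proof}

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{scalar}]
(i) Differentiating under the integral shows that $\phi'(x)$ is the mean of the density $g_x$ on $[0,1]$, and that $\lambda\phi''(x)$ is its variance.

(ii) The substitution $u\mapsto1-u$ gives $\phi(x)=x+\phi(-x)$, and hence $x^+-\phi(x)=h(|x|)$. By (i), $h$ is increasing and concave, and $h(0)=0$. So for $r\ge s\ge0$ we have $0\le h(r)-h(s)\le h(r-s)-h(0)=h(r-s)$.

(iii) For $y=r/\lambda>0$, the inequality $e^y\ge1+y$ gives
\[
e^{h(r)/\lambda}=\frac{y}{1-e^{-y}}=y+\frac{y}{e^y-1}\le y+1.
\]
If $\lambda\le1$, then $1+r/\lambda\le e\,(r\vee1)/\lambda$, and so
\[
\lambda\ln(1+r/\lambda)\le(\lambda-\lambda\ln\lambda)+\lambda\ln(r\vee1)\le(1+\ln(r\vee1))(\lambda-\lambda\ln\lambda).\qedhere
\]
\end{proof}

\end{document}
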